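# An Elementary Proof of the Robust Counterpart Theorem for ϕ-Divergence Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained proof of the main theorem of Ben-Tal, den Hertog, De Waegenaere, Melenberg, and Rennen (2013). The theorem reformulates a linear constraint that must hold on the intersection of a polyhedron and a ϕ-divergence ball. As in the original, ϕ is convex and finite on $(0,\infty)$, the radius is positive, and the center lies in the polyhedron. On the open epigraph of the divergence all constraints are affine, and their multipliers can be found one at a time, each as zero or as the supremum of a ratio. No duality, separation, or minimax theorem is used, nor is Farkas' lemma. Centers with zero components are covered under an explicit convention for a product that the original formula leaves undefined.

*Key words:* robust optimization; ϕ-divergence; Lagrange multipliers; elementary proof

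## 1. Introduction

A robust constraint has to hold for every parameter value in an uncertainty region. When the parameter is a vector of scenario probabilities, a common region consists of the vectors that satisfy some linear inequalities and lie within a given ϕ-divergence of an estimate. Theorem 1 of Ben-Tal et al. (2013) replaces the resulting infinite family of constraints by one convex inequality, with a multiplier $\lambda$ for the divergence and a vector of multipliers $\eta$ for the linear inequalities.

The difficulty of that theorem lies in the existence of these multipliers, which the original proof obtains by citing strong duality. The basic form of Slater's theorem is not enough, because the linear inequalities need not have a strictly feasible point. They never have one when they fix the total probability. One needs the refined form (Rockafellar 1970, Theorem 28.2). In that book it rests on a theorem of the alternative (Theorem 21.2), which rests on polyhedral separation (Theorem 20.2), which in turn rests on the general separation theory.

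We replace this chain by one short induction. The resulting proof has three features:

- It treats $\lambda$ and the components of $\eta$ by the same step, and equality constraints, explicit or hidden, need no special care.
- It produces the multipliers directly. There are no separate arguments for the absence of a duality gap, for dual attainment, or for excluding a vertical hyperplane.
- Beyond elementary limits, it uses only the existence of suprema in $\mathbb R$ and the continuity of a finite convex function on an open interval.

It is in this sense that the proof is simpler: we compare arguments together with the results on which they depend. The theorem implies Farkas' lemma in a few lines (Example 1), so every proof from first principles is in effect also a proof of that lemma. Our induction is about as long as a short proof of Farkas' lemma alone.

Earlier derivations known to us follow two routes. The first, taken also by Shapiro (2017) and Duchi and Namkoong (2021), appeals to Lagrangian duality. The second applies the Legendre transform twice to the worst-case value. Zhang et al. (2022) gave a short proof of this kind for Wasserstein balls, Kuhn et al. (2025, §4) extended the strategy to ϕ-divergence balls, and Rey-Bellet (2026, Proposition 2.1) records a concise version for abstract divergences. These arguments invoke the biconjugation theorem and concern balls without a general system of linear side constraints. A transform in the radius accounts for $\lambda$, but does not supply the multipliers of such a system.

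Our ingredients are classical. The device of either discarding an inequality or passing to its hyperplane comes from inductive proofs of the linear Farkas lemma; see Gale (1960) and, closest to our argument, Bartl (2008, 2012). The comparison of ratios is the one-dimensional extension step in the proof of the Hahn–Banach theorem. Passing to an epigraph is standard, and the statement of Lemma 1 below is a special case of the known multiplier theorems. Our contribution is to combine these devices so that the induction for linear systems proves the whole nonlinear theorem.

Definitions are collected in §2, and §3 contains the induction. In §4 we derive the theorem and two corollaries. Three examples follow in §5, and §6 concludes.

## 2. Introduction to ϕ-Divergence Uncertainty

### 2.1. Definitions

Let $\phi:[0,\infty)\to\mathbb R\cup\{+\infty\}$ be convex and finite on $(0,\infty)$, with $\phi(1)=0$. This is the setting of Ben-Tal et al. (2013, §3.1 and footnotes 2 and 10). We assume neither differentiability nor semicontinuity at $0$. Put

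$$
\phi^*(s)=\sup_{t\ge0}\{st-\phi(t)\},\qquad L=\lim_{t\to\infty}\phi(t)/t\in\mathbb R\cup\{+\infty\}.
$$

Fix $q\in\mathbb R^m$ with $q\ge0$. The divergence of $p\ge 0$ from $q$ is

$$
I_\phi(p,q)=\sum_{i=1}^m\psi_i(p_i),\qquad \psi_i(t)=q_i\,\phi(t/q_i).
$$

For $q_i=0$ one sets, as usual, $\psi_i(0)=0$ and $\psi_i(t)=Lt$ for $t>0$. Thus $I_\phi(\cdot,q)$ is convex and vanishes at $q$. It is finite exactly on $D=D_1\times\dots\times D_m$, where $D_i=\{t\ge0\mid\psi_i(t)<\infty\}$.

We study the constraint

$$
(a+Bp)^Tx\le\beta,\qquad\forall p\in U, \tag{1}
$$

where

$$
U=\{p\in\mathbb R^m\mid p\ge0,\ Cp\le d,\ I_\phi(p,q)\le\rho\}. \tag{2}
$$

Here $a,x\in\mathbb R^n$, $\beta\in\mathbb R$, $d\in\mathbb R^k$, and $\rho>0$. The matrices $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{k\times m}$ have columns $b_i$ and $c_i$. We write $e$ for the vector of ones.

### 2.2. The Conjugate Terms

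The reformulation of (1) contains the terms $q_i\lambda\phi^*(s/\lambda)$ with $\lambda\ge0$. Their degenerate cases are read as follows.

- **(i)** If $q_i>0$ and $\lambda=0$, the term is $0$ for $s\le0$, and $+\infty$ for $s>0$.
- **(ii)** If $q_i=0$, the term is $0$, unless $L<\infty$ and $s>\lambda L$, in which case it is $+\infty$.

Convention (i) is that of Ben-Tal et al. (2013). For $q_i=0$ their formula may contain the undefined product $0\cdot\infty$. Convention (ii) settles this case. It agrees with their formula whenever that formula is defined, since $\phi^*(s)=+\infty$ for $s>L$. The condition $s\le\lambda L$ is known; see Bayraksan and Love (2015). Example 2 shows that neither $0\cdot\infty=0$ nor $0\cdot\infty=\infty$ would give a true theorem.

In every case,

$$
q_i\lambda\phi^*(s/\lambda)=\sup_{t\in D_i}\{st-\lambda\psi_i(t)\}. \tag{3}
$$

For $q_i>0$ and $\lambda>0$, this is the definition of $\phi^*$ after rescaling $t$ by $q_i$. For $q_i>0$ and $\lambda=0$, it holds because $(0,\infty)\subset D_i\subset[0,\infty)$. For $q_i=0$, either $L=\infty$ and $D_i=\{0\}$, or $L<\infty$ and the right-hand side is $\sup_{t\ge0}(s-\lambda L)t$.

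## 3. Multipliers for Affine Constraints

The following lemma supplies all the multipliers.

**Lemma 1.** *Let $X$ be an open convex subset of a finite-dimensional real affine space, and let $f,g_1,\dots,g_N$ be affine functions on that space. Suppose that*

$$
S=\{z\in X\mid g_1(z)\le0,\dots,g_N(z)\le0\}
$$

*is nonempty and that $f\le0$ on $S$. Then there are $\mu_1,\dots,\mu_N\ge0$ such that $f\le\sum_j\mu_jg_j$ on $X$.*

**Proof of Lemma 1.** We use induction on $N$, for all spaces at once. The case $N=0$ is trivial. For $N\ge1$, put $g=g_N$ and

$$
Y=\{z\in X\mid g_j(z)\le0\text{ for all }j<N\}.
$$

If $f\le0$ on $Y$, take $\mu_N=0$ and apply the induction hypothesis.

Otherwise, choose $y\in Y$ with $f(y)>0$. Then $g(y)>0$, so the segment from $y$ to a point of $S$ contains a point $z_0\in Y$ with $g(z_0)=0$. The set $H=X\cap\{g=0\}$ is convex and open in the hyperplane $\{g=0\}$, and $z_0\in H\cap Y\subset S$. The induction hypothesis, applied to $H$, gives $\mu_1,\dots,\mu_{N-1}\ge0$ with

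$$
h:=f-\sum_{j<N}\mu_jg_j\le0\quad\text{on }H.
$$

Let $u,w\in X$ satisfy $g(u)>0>g(w)$. The convex combination $\bigl(g(u)w-g(w)u\bigr)/\bigl(g(u)-g(w)\bigr)$ lies in $H$. Hence $g(u)h(w)-g(w)h(u)\le0$, that is,

$$
\frac{h(u)}{g(u)}\le\frac{h(w)}{g(w)}. \tag{4}
$$

Define

$$
\mu_N=\sup\{h(u)/g(u)\mid u\in X,\ g(u)>0\}.
$$

This number is positive, because $h(y)\ge f(y)>0$. It is finite by (4): since $X$ is open, the segment from $y$ to $z_0$ can be prolonged to a point $w\in X$ with $g(w)<0$. Finally, $h\le\mu_Ng$ throughout $X$. This holds by definition where $g>0$, by the choice of $h$ where $g=0$, and by (4) where $g<0$. Q.E.D.

## 4. Derivation of the Robust Counterpart

We can now prove Theorem 1 of Ben-Tal et al. (2013).

**Theorem 1.** *Let $\phi$ be as in §2.1, and let $U$ be given by (2), with $\rho>0$ and $q\in U$. Then $x$ satisfies (1) if and only if there are $\eta\in\mathbb R^k$ and $\lambda\in\mathbb R$, with $\eta\ge0$ and $\lambda\ge0$, for which*

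$$
a^Tx+d^T\eta+\rho\lambda+\sum_{i=1}^m q_i\lambda\,\phi^*\!\left(\frac{b_i^Tx-c_i^T\eta}{\lambda}\right)\le\beta. \tag{5}
$$

*Terms with $\lambda=0$ or $q_i=0$ are read as in §2.2.*

**Proof of Theorem 1.** By (3), and because $D$ is a product set, inequality (5) says exactly that

$$
(a+Bp)^Tx-\beta\le\eta^T(Cp-d)+\lambda\bigl(I_\phi(p,q)-\rho\bigr),\qquad\forall p\in D. \tag{6}
$$

On $U\subset D$ the right-hand side is nonpositive, so (6) implies (1).

Conversely, assume (1), and suppose first that $q>0$. The set

$$
X=\{(p,r)\in\mathbb R^m\times\mathbb R\mid p>0,\ r>I_\phi(p,q)\}
$$

is convex, and it is open because $\phi$ is continuous on $(0,\infty)$. The point $(q,\rho)\in X$ satisfies the affine inequalities $Cp\le d$ and $r\le\rho$. Every $(p,r)\in X$ that satisfies them has $p\in U$. Lemma 1 therefore gives $\eta\ge0$ and $\lambda\ge0$ with

$$
(a+Bp)^Tx-\beta\le\eta^T(Cp-d)+\lambda(r-\rho),\qquad\forall(p,r)\in X. \tag{7}
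$$

For $p\in D$ and $0<\varepsilon<1$, convexity and $I_\phi(q,q)=0<\rho$ show that

$$
(1-\varepsilon)\bigl(p,I_\phi(p,q)\bigr)+\varepsilon(q,\rho)\in X. \tag{8}
$$

Inserting this point in (7) and letting $\varepsilon\downarrow0$ yields (6).

Now suppose that some $q_i$ are zero. If $L=\infty$, the corresponding $p_i$ vanish on $D$, and we delete these coordinates. If $L<\infty$, we let these $p_i$ range over $\mathbb R$ in the definition of $X$, with $\psi_i(t)=Lt$, and add the inequalities $-p_i\le0$ to the affine system. Then $X$ is again open and convex, $(q,\rho)$ is again feasible, and every feasible point has $p\in U$. Lemma 1 gives (7) with additional terms $-\mu_ip_i$ on the right, where $\mu_i\ge0$. At the points (8) these terms are nonpositive and can be dropped, so (6) follows as before. Q.E.D.

The vector $x$ is fixed throughout the proof, so it may be replaced by any vector-valued function of the decision variables. We also recover two corollaries of Ben-Tal et al. (2013). The first concerns probability vectors.

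**Corollary 1.** *Let $q$ be a probability vector, let $\rho>0$, and let $U=\{p\ge0\mid e^Tp=1,\ I_\phi(p,q)\le\rho\}$. With the conventions of §2.2, (1) holds if and only if, for some $\eta\in\mathbb R$ and $\lambda\ge0$,*

$$
a^Tx+\eta+\rho\lambda+\sum_i q_i\lambda\,\phi^*\!\left(\frac{b_i^Tx-\eta}{\lambda}\right)\le\beta. \tag{9}
$$

**Proof of Corollary 1.** Write $e^Tp=1$ as two inequalities, and let $\eta$ be the difference of their multipliers. Q.E.D.

The second concerns several divergences. Its original proof (their Corollary 4) cites a further theorem, on the conjugate of a sum. For $q>0$ we show that Lemma 1 replaces this citation as well.

**Corollary 2.** *Let $q>0$ and $Cq\le d$. For $\ell=1,\dots,K$, let $\phi_\ell$ be as in §2.1 and let $\rho_\ell>0$. Put*

$$
U=\{p\ge0\mid Cp\le d,\ I_{\phi_\ell}(p,q)\le\rho_\ell\text{ for all }\ell\}.
$$

*Then (1) holds if and only if there are $\eta\ge0$, $\lambda_\ell\ge0$, and $s_\ell\in\mathbb R^m$ with $\sum_\ell s_\ell=B^Tx-C^T\eta$ and*

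$$
a^Tx+d^T\eta+\sum_\ell\rho_\ell\lambda_\ell+\sum_\ell\sum_i q_i\lambda_\ell\,\phi_\ell^*(s_{\ell i}/\lambda_\ell)\le\beta.
$$

**Proof of Corollary 2.** By (3), the last inequality says that

$$
a^Tx+d^T\eta+\sum_\ell\Bigl[s_\ell^Tp^\ell+\lambda_\ell\bigl(\rho_\ell-I_{\phi_\ell}(p^\ell,q)\bigr)\Bigr]\le\beta \tag{10}
$$

for all $p^1,\dots,p^K\ge0$ at which the respective divergences are finite. Taking every $p^\ell$ equal to $p\in U$ gives (1).

Conversely, assume (1). Let $X_\ell$ be the set $X$ from the proof of Theorem 1, formed with $\phi_\ell$ and with coordinates $(p^\ell,r_\ell)$. Apply Lemma 1 on $\mathbb R^m\times X_1\times\dots\times X_K$ to the inequalities $Cp\le d$, $\pm(p-p^\ell)\le0$, and $r_\ell\le\rho_\ell$. They are satisfied by $p=p^\ell=q$ and $r_\ell=\rho_\ell$, and they force $p\in U$. We obtain $\eta\ge0$, $\lambda_\ell\ge0$, and $s_\ell\in\mathbb R^m$ such that, on this product,

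$$
(a+Bp)^Tx-\beta\le\eta^T(Cp-d)+\sum_\ell\bigl[s_\ell^T(p-p^\ell)+\lambda_\ell(r_\ell-\rho_\ell)\bigr].
$$

Since $p$ is unrestricted, its coefficients on the two sides agree, so $\sum_\ell s_\ell=B^Tx-C^T\eta$. Cancel the terms in $p$, insert the points (8) in each $X_\ell$, and let $\varepsilon\downarrow0$. This gives (10). Q.E.D.

## 5. Examples

The first example shows what any proof of Theorem 1 must accomplish. The other two explain the conventions and assumptions of §2.

**Example 1 (Farkas' lemma).** Suppose that $Cz\le0$ implies $v^Tz\le0$. Take $\phi(t)=(t-1)^2$, $q=e$, $d=Ce$, and $\rho=1$, with $a^Tx=0$, $B^Tx=v$, and $\beta=v^Te$. Then (1) holds. Theorem 1, in the form (6) with $z=p-e$, gives $\eta\ge0$ and $\lambda\ge0$ such that

$$
v^Tz\le\eta^TCz+\lambda(\|z\|_2^2-1),\qquad\forall z\ge-e.
$$

The choice $z=0$ forces $\lambda=0$. The positive and negative unit vectors then give $v=C^T\eta$, which is the conclusion of Farkas' lemma.

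**Example 2 (A zero nominal probability).** Let $\phi(t)=t-1-\log t$. Then $L=1$, and $\phi^*(s)=-\log(1-s)$ for $s<1$, while $\phi^*(s)=+\infty$ for $s\ge1$. In Corollary 1 take $q=(1,0)^T$, $\rho=\log2$, $a^Tx=0$, and $B^Tx=(0,1)^T$. On the simplex, $I_\phi(p,q)=-\log p_1$. Hence (1) holds exactly when $\beta\ge\tfrac12$.

Under the rule $0\cdot\infty=0$, the pair $\lambda=\eta=0$ would satisfy (9) with $\beta=0$, although (1) fails.

Under the rule $0\cdot\infty=\infty$, no pair would satisfy (9) with $\beta=\tfrac12$, although (1) holds. Indeed, for $\lambda=0$, finiteness of the term $i=2$ would require $\eta\ge1$, and the left-hand side of (9) would equal $\eta$. For $\lambda>0$ it would require $\lambda+\eta>1$, and taking $t=\tfrac12$ in (3) for $i=1$ bounds the left-hand side below by $(\lambda+\eta)/2>\tfrac12$.

Under convention (ii), the pair $\lambda=\eta=\tfrac12$ gives the correct value $\tfrac12$.

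**Example 3 (Finiteness of ϕ).** Let $\phi=0$ on $[0,2]$ and $\phi=+\infty$ elsewhere. Take $m=1$, $q=1$, and no linear inequalities. The constraint $p\le2$ holds on $U=[0,2]$. The left-hand side of (5), however, is $\rho\lambda+2>2$ for $\lambda>0$, and is $+\infty$ for $\lambda=0$ by (i). Thus, with the original convention at $\lambda=0$, finiteness of $\phi$ on $(0,\infty)$ cannot be omitted.

## 6. Concluding Remarks

Under the assumptions and conventions of §2, the robust counterpart theorem follows from the scalar identity (3) and one induction on the number of affine inequalities. The hypotheses $q\in U$ and $\rho>0$ serve to place the feasible point $(q,\rho)$ inside the open epigraph. In the induction, openness serves only to prolong a segment. Since it is inherited by hyperplane sections, the linear inequalities need no strict feasibility or rank condition.

The argument concerns finitely many scenarios, as does the original theorem. It does not apply as it stands to general distributions, because the positive densities need not form an open set.

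## References

Bartl D (2008) A short algebraic proof of the Farkas lemma. *SIAM J. Optim.* 19(1):234–239.

Bartl D (2012) A very short algebraic proof of the Farkas lemma. *Math. Methods Oper. Res.* 75(1):101–104.

Bayraksan G, Love DK (2015) Data-driven stochastic programming using phi-divergences. *INFORMS TutORials in Operations Research*, 1–19.

Ben-Tal A, den Hertog D, De Waegenaere A, Melenberg B, Rennen G (2013) Robust solutions of optimization problems affected by uncertain probabilities. *Management Sci.* 59(2):341–357.

Duchi JC, Namkoong H (2021) Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.* 49(3):1378–1406.

Gale D (1960) *The Theory of Linear Economic Models* (McGraw-Hill, New York).

Kuhn D, Shafiee S, Wiesemann W (2025) Distributionally robust optimization. *Acta Numerica* 34:579–804.

Rey-Bellet L (2026) Quantum robustness via sandwiched Rényi divergences. Preprint, arXiv:2611.12738.

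Rockafellar RT (1970) *Convex Analysis* (Princeton University Press, Princeton, NJ).

Shapiro A (2017) Distributionally robust stochastic programming. *SIAM J. Optim.* 27(4):2258–2275.

Zhang L, Yang J, Gao R (2022) A short and general duality proof for Wasserstein distributionally robust optimization. Preprint, arXiv:2205.00362.
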